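\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}

\title{\bf Finite-Region Stabilization of Time-Invariant 2D-Systems by Fixed-Order Linear State Feedback Is as Hard as Tiling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-time stabilization of a linear 1D-system by state feedback is characterized exactly by linear matrix inequalities (LMIs). For its 2D counterpart, finite-region stabilization of Roesser systems, the available design conditions are only sufficient. We show that this gap is intrinsic. Every finite set of Wang tiles can be converted into a time-invariant plant with constant weights that is stabilizable on a region, by linear state feedback with unconstrained space-varying gains, exactly when the tiles cover a corresponding rectangle. The equivalence survives an enlargement of the trajectory domain by any factor fixed in advance, and it holds for static gains and for dynamic controllers of any order fixed in advance. Consequently, stabilizability on all regions is undecidable. On one given region it is NP-hard, and NEXP-hard if the size is written in binary. Moreover, some time-invariant plants can be stabilized on all regions by an aperiodic controller but by no periodic controller of the same order. The plants are specially constructed and have several inputs.
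\end{abstract}

\section{Introduction}

Finite-time stability requires the state of a system to stay in a prescribed ellipsoid over a bounded interval, whenever it starts in another prescribed ellipsoid. For linear 1D-systems the theory is complete: both analysis and state feedback design reduce, without loss, to difference LMIs \cite{book}.

The corresponding notion for 2D-systems in Roesser form \cite{Roesser} is finite-region stability (FRS). Liang, Cosentino, Merola, Romano and Amato \cite{source} reduced the conservativeness of earlier FRS conditions by letting the Lyapunov matrix depend on both coordinates. They also posed the finite-region stabilization problem for a feedback $u(h,k)=K(h,k)x(h,k)$, whose gain may be chosen separately at every point, and gave a sufficient LMI condition for it \cite[Problem~2 and Theorem~3]{source}. The natural goal of this line of work is a design condition that is also necessary, as in 1D, or at least one whose conservativeness is bounded.

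We show that no polynomial-time condition reaches either goal unless $\mathrm P=\mathrm{NP}$. If the specification must hold on regions of every size, no algorithm does. The cause is the freedom to vary the gain in two directions. Gains at neighbouring points have to fit together, and a time-invariant plant can make this requirement equivalent to any given tiling rule.

The main result, Theorem~\ref{th:main}, takes a tile set, a controller order $q\ge0$ and a factor $M\ge1$, and produces a plant. Every tiling yields a stabilizing controller. Conversely, a tiling can be read from any linear controller of order $q$ that meets the specification relaxed by the factor $M$. The case $q=0$ is exactly the problem of \cite{source}. Classical results on tilings then give undecidability, complexity bounds, and plants that need aperiodic controllers.

The difficulty is that the controller measures the whole local state, its gains have no prescribed structure or bound, and all points of the grid have the same dynamics. Any state affected by an input can therefore carry a very weak message, to be amplified at the next point. This is the signalling effect familiar from \cite{Wits}, and the construction has to exclude it.

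Section~\ref{sec:prel} states the problem and the facts about tilings that we use. Section~\ref{sec:main} proves the main result. Section~\ref{sec:cons} derives its consequences and compares them with earlier work, and Section~\ref{sec:end} concludes.

\medskip\noindent
{\bf Notation.} Grid points are written $p=(h,k)$, where $h$ is the row and $k$ the column, and are ordered componentwise. We put $\N_0=\{0,1,\dots\}$, $e_1=(1,0)$ and $e_2=(0,1)$. The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. The all-ones vector is $\mathbf 1$, and $\delta_{ij}$ is the Kronecker symbol.

\section{Preliminary Definitions and Results}\label{sec:prel}

\subsection{Finite-Region Stabilization}

With the $+$ operator of \cite{source}, a Roesser system reads
\begin{equation}\label{plant}
x^+(p):=\begin{pmatrix}x_1(p+e_1)\\x_2(p+e_2)\end{pmatrix}=A(p)x(p)+B(p)u(p),\qquad p\in\N_0^2 .
\end{equation}
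It is \emph{time-invariant} if $A$ and $B$ are constant. Its boundary condition consists of the vectors $x_1(0,k)$ and $x_2(h,0)$. A \emph{controller of order $q$} is a system
\begin{equation}\label{ctrl}
\begin{pmatrix}u(p)\\ \xi^+(p)\end{pmatrix}=\cK(p)\begin{pmatrix}x(p)\\ \xi(p)\end{pmatrix},\qquad \xi_1(0,k)=0,\quad \xi_2(h,0)=0,
\end{equation}
with $\xi=(\xi_1,\xi_2)\in\R^q$. The designer chooses the sizes of $\xi_1,\xi_2$ and the real matrices $\cK(p)$ freely. Lower orders are included by padding with zeros. We write the first block row of \eqref{ctrl} as $u=Kx+J\xi$. For $q=0$ it is the static feedback of \cite{source}.

A \emph{region} is a set $\cN=\{0,\dots,N_1\}\times\{0,\dots,N_2\}$. The weights $R=\diag(R_1(k),R_2(h))$ and $\Gamma(p)=\diag(\Gamma_1(p),\Gamma_2(p))$ are positive definite.

\begin{definition}
A controller \emph{attains level $M$ on $\cN$} if, in closed loop,
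\begin{equation}\label{init}
\sum_{k=0}^{N_2}x_1^T(0,k)R_1(k)x_1(0,k)+\sum_{h=0}^{N_1}x_2^T(h,0)R_2(h)x_2(h,0)\le1
\end{equation}
implies $x^T(p)\Gamma(p)x(p)<M^2$ for all $p\in\cN$.
\end{definition}

Level $1$ is FRS as defined in \cite{source}. That definition also asks for $\Gamma<R$ on the boundary, which the weights constructed below satisfy. Level $M$ enlarges the trajectory domain by the factor $M$.

\begin{problem}\label{prob}
Given $A,B,R,\Gamma$, a region $\cN$ and an order $q$, find a controller of order $q$ that attains level $1$ on $\cN$.
\end{problem}

\subsection{Tilings}

A \emph{tile set} consists of the symbols $1,\dots,n$ and two matrices $F_1,F_2\in\{0,1\}^{n\times n}$ of forbidden pairs. A \emph{tiling} of $Q\subseteq\Z^2$ assigns a tile $i(c)$ to each cell $c\in Q$ so that
\[
(F_d)_{i(c),\,i(c-e_d)}=0\qquad\text{whenever } c,\ c-e_d\in Q,\quad d=1,2 .
\]
Wang tiles are a special case. Sometimes we also prescribe \emph{lists} $\Lambda(c)\subseteq\{1,\dots,n\}$ for $c\in\N_0^2$ and require $i(c)\in\Lambda(c)$. A list that is not specified contains every tile.

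\begin{lemma}\label{lem:tiles}
The following facts are known.
\begin{enumerate}
\item[(T1)] It is undecidable whether a tile set tiles $\Z^2$ or, equivalently, every finite rectangle \cite{Berger}.
\item[(T2)] Given a tile set and $N$ in binary, it is NEXP-hard to decide whether the $N\times N$ square has a tiling \cite{Furer}.
\item[(T3)] For a suitable fixed tile set, it is NP-hard to decide whether a square with a given table of lists has a tiling. This is the standard tiling simulation of a fixed nondeterministic Turing machine \cite{Boas}.
\item[(T4)] Some tile set tiles $\Z^2$, but has no tiling of $\Z^2$ invariant under a nonzero translation \cite{Berger}. Eleven tiles suffice \cite{JR}.
\item[(T5)] Some tile set tiles $\Z^2$, but has no computable tiling of $\Z^2$ \cite{Myers}.
\end{enumerate}
\end{lemma}

\section{A Time-Invariant Plant that Encodes a Tile Set}\label{sec:main}

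\begin{theorem}\label{th:main}
Let a tile set with $n$ tiles and integers $q\ge0$, $M\ge1$ be given, and put $\Delta=(2n+3,5)$. There are constant rational matrices $A,B$, a constant diagonal weight $R$, and diagonal weights $0<\Gamma(p)<R$ with the properties below. The weight $\Gamma(p)$ depends on $p$ only through the list $\Lambda(p-\Delta)$, so it is constant if no lists are prescribed. Each of these matrices is computable in time polynomial in $n$, $q$ and $\log M$.

Let $\cN$ be a region containing $\Delta$, and let $Q=\{c\in\N_0^2:\ c+\Delta\in\cN\}$.
\begin{enumerate}
\item[i)] If $Q$ has a tiling, then a controller of order $q$ with entries in $\{0,1\}$ attains level $1$ on $\cN$. If $\N_0^2$ has a tiling, then a single such controller attains level $1$ on every region.
\item[ii)] If a controller of order $q$ attains level $M$ on $\cN$, then $Q$ has a tiling. More precisely, there are numbers $\tau_1(c),\dots,\tau_n(c)$, given by fixed rational functions of $\cK(c+e_2)$, such that $\max_i\tau_i(c)>3/(4n)$ for every $c\in Q$, and every choice of tiles with $\tau_{i(c)}(c)>1/(2n)$ is a tiling of $Q$.
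\end{enumerate}
\end{theorem}

We first describe the idea. Each cell $c$ has one signal $\sigma_i=a+b_i$ for each tile $i$. The controller at $c$ produces a vector $\alpha$, and $n+2$ points of the next column must reproduce parts of it from limited information.
\begin{itemize}
\item For each $i$, one point receives only $\sigma_i$. This forces $\alpha_i=t_i\sigma_i$ for some number $t_i$.
\item One point receives $b$ but not $a$. This forces $\sum_it_i=1$.
\item One point receives $\sigma$ with a small interference added. The interference affects the tiles that conflict with the choices at $c-e_1$ and $c-e_2$, and forces $t_i=0$ for those tiles.
\end{itemize}
To check these requirements, the plant has to transport the inputs, and this could open new channels. It therefore transports them under a large additive mask, as in a one-time pad. The mask is removed three columns later, when the information is too old to help.

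\subsection{Construction of the Plant}

A state whose update is written at $p+e_1$ belongs to $x_1$, and one whose update is written at $p+e_2$ belongs to $x_2$. The constant $\eps>0$ is fixed in \eqref{const} below. The input is
\[
u=(\alpha,\beta,f,g,r,\hat w),\qquad \alpha,\beta,f,g\in\R^n,\quad r\in\R,\quad \hat w\in\R^q .
\]

\paragraph{Sources.} The source vector is $s=(a,b,w,m)$, where $a\in\R$, $b\in\R^n$, $w\in\R^q$, and $m$ has the same size as
\[
y:=(u,a,w).
\]
It is generated by a cyclic register of length $L=4n+4$, followed by a delay line:
\begin{subequations}\label{sources}
\begin{align}
\zeta_l(p+e_1)&=\zeta_{l+1}(p), && l\in\Z/L\Z,\\
s^{(j)}(p+e_1)&=s^{(j-1)}(p), && 1\le j\le 2n+2,
\end{align}
\end{subequations}
with $s=s^{(0)}=\zeta_0$. We put $\sigma=a\mathbf 1+b$ and $\sigma^{(j)}=a^{(j)}\mathbf 1+b^{(j)}$.

\paragraph{Messages.} The states $v,\pi,\chi\in\R^n$ obey
\begin{equation}\label{messages}
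v(p+e_2)=\sigma(p)+\eps\beta(p),\qquad \pi_i(p+e_2)=\sigma_i^{(2i)}(p),\qquad \chi(p+e_2)=b^{(2n+2)}(p).
\end{equation}

\paragraph{Masked record.} With the abbreviations
\[
\mu_0=m+\eps^2y,\qquad \nu_0=m^{(1)},\qquad Y_{00}=\eps^{-2}(\mu_4-\nu_3),
\]
which are not states, we add the states
\begin{subequations}\label{record}
\begin{align}
\mu_j(p+e_2)&=\mu_{j-1}(p),\quad \nu_j(p+e_2)=\nu_{j-1}(p), && j=1,2,3,\\
\mu_4(p+e_1)&=\mu_3(p),\\
Y_{i0}(p+e_1)&=Y_{i-1,0}(p), && 1\le i\le 2n+3,\\
Y_{ij}(p+e_2)&=Y_{i,j-1}(p), && 0\le i\le 2n+3,\ j=1,2 .
\end{align}
\end{subequations}

A \emph{source condition} is a boundary condition in which only the registers $\zeta(0,k)$ may be nonzero. We extend all signals by zero outside $\N_0^2$. Under a source condition, for $p=(h,k)\in\N_0^2$,
\begin{equation}\label{shift}
s(p)=\zeta_{h\bmod L}(0,k),\qquad s^{(j)}(p)=s(p-je_1),\qquad Y_{ij}(p)=y\bigl(p-(1+i,3+j)\bigr).
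\end{equation}
The last identity holds because $\mu_4(p)$ and $\nu_3(p)$ contain the same mask $m(p-(1,3))$.

\paragraph{Residuals.} For $c\in\Z^2$ put $p_i(c)=c+(2i,1)$, $0\le i\le n+1$, and define
\begin{subequations}\label{res}
\begin{align}
E_0(c)&=\alpha(c),\\
E_1(c)&=f(p_0(c))-\alpha(c),\\
E_{2,i}(c)&=g_i(p_i(c))-\alpha_i(c),\qquad 1\le i\le n,\\
E_3(c)&=r(p_{n+1}(c))+a(c)-\mathbf 1^T\alpha(c),\\
E_4(c)&=\beta(c)-F_1\alpha(c-e_1)-F_2\alpha(c-e_2),\\
E_5(c)&=\hat w(p_{n+1}(c))-w(p_{n+1}(c)-e_2).
\end{align}
\end{subequations}
The residual $E_5$ serves to occupy the controller's memory, and is absent when $q=0$.

Every signal in \eqref{res} is a component of $y(c+(i,j))$ with $-1\le i\le2n+2$ and $|j|\le1$. Replace it by the same component of $Y_{2n+2-i,\,1-j}(p)$, and let the resulting vector be the update $z(p+e_2)$ of one last state $z$. By \eqref{shift}, under a source condition,
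\begin{equation}\label{z}
z(c+\Delta)=\bigl(E_0(c),\dots,E_5(c)\bigr)\qquad\text{whenever } c+\Delta\in\N_0^2 .
\end{equation}

\paragraph{Weights.} The plant is now defined and is time-invariant. Its state dimension $D=O(n(n+q))$ does not depend on $\eps$. Put
\begin{equation}\label{const}
U=8MD,\qquad \eps=\frac1{500\,n^3U^3},\qquad \theta=3U^2\eps<\frac1{40n}.
\end{equation}
At the point $c+\Delta$, we call a coordinate of $z$ \emph{penalized} if it holds a component of $E_1,\dots,E_5$, or if it holds the $i$-th component of $E_0$ and $i\notin\Lambda(c)$. The diagonal entries of $\Gamma$ are $\eps^{-4}/(64D)$ on penalized coordinates and $1/(64D)$ on all others. The diagonal entries of $R$ are $1$ on $\zeta$ and $\eps^{-10}$ on all other states. Thus $\Gamma<R$, and the claim about computing time is clear.

\subsection{From Tilings to Controllers}

\begin{proof}[Proof of Theorem~\ref{th:main}, part i)]
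Take a tiling of $Q$; for the second assertion, take $Q=\N_0^2$. Let $t(c)\in\{0,1\}^n$ be the indicator of the tile at $c$, with $t(c)=0$ outside $Q$, and let $T(c)=\diag(t(c))$. Use the controller $\xi(p+e_2)=w(p)$, $\hat w(p)=\xi(p)$, and
\begin{align*}
\alpha(p)&=T(p)\sigma(p), & \beta(p)&=F_1T(p-e_1)\sigma^{(1)}(p)+F_2T(p-e_2)v(p),\\
f(p)&=T(p-e_2)v(p), & g_i(p)&=t_i\bigl(p-(2i,1)\bigr)\pi_i(p),\\
&& r(p)&=t\bigl(p-(2n+2,1)\bigr)^T\chi(p).
\end{align*}
Its entries are $0$ or $1$.

The tiling rules give $T(c)F_dT(c-e_d)=0$, hence $T(c)\beta(c)=0$ and $T(c)v(c+e_2)=T(c)\sigma(c)$. For every boundary condition and every $c\in\Z^2$, it follows that
\begin{align*}
f(p_0(c))&=\alpha(c)=T(c)\sigma(c), & g_i(p_i(c))&=\alpha_i(c),\\
\beta(c)&=F_1\alpha(c-e_1)+F_2\alpha(c-e_2), & r(p_{n+1}(c))&=t(c)^Tb(c).
\end{align*}
In particular, $u$ depends on the boundary condition only through $\zeta$. Split a boundary condition satisfying \eqref{init} into a source condition of norm at most $1$ and a remainder whose entries are at most $\eps^5$ in absolute value.

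For the source condition, $E_1,E_2,E_4,E_5$ vanish identically, and $E_3(c)=(1-\mathbf 1^Tt(c))a(c)$. If $c+\Delta\in\cN$, then either $c\in Q$ or $c\notin\N_0^2$, so $E_3(c)=0$. Also $\alpha_i(c)=0$ for $i\notin\Lambda(c)$. Thus every penalized coordinate vanishes on $\cN$. Every source entry is at most $1$ in absolute value, and $\alpha$ has at most one nonzero entry. So all entries of $y$, and then all other state coordinates, are at most $4$ in absolute value. Therefore $|\Gamma^{1/2}x|\le\sqrt{16D/(64D)}=1/2$.

For the remainder, $s=0$ and $u=0$. The entries of $\mu_j$ and $\nu_j$ are bounded by $\eps^5$, and those of $Y_{ij}$ by $2\eps^3$. Each scalar residual has at most $4n$ terms, so every state coordinate is bounded by $8n\eps^3$. Therefore $|\Gamma^{1/2}x|\le n\eps<1/2$. Adding the two bounds gives level $1$.
\end{proof}

\subsection{The Information Available to a Controller}

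For the rest of the proof, fix a controller of order $q$ that attains level $M$ on $\cN$. We use only source conditions, regarded as vectors $\lambda=(\zeta(0,k))_{0\le k\le N_2}$. All closed-loop signals are linear in $\lambda$. By the choice of weights, on $\cN$ the state has norm at most $U|\lambda|$, and its penalized part has norm at most $U\eps^2|\lambda|$. Hence \eqref{shift} and \eqref{z} give
\begin{align}
|E_j(c)|&\le U\eps^2|\lambda|\le\theta|\lambda|, && c\in Q,\ 1\le j\le4,\label{Ebound}\\
|y(p)|\le U|\lambda|,\qquad |\hat w(p)-w(p-e_2)|&\le U\eps^2|\lambda|, && p\in\N_0^2,\ p+(1,4)\in\cN .\label{ybound}
\end{align}

We call $\lambda$ \emph{quiet at} $p=(h,k)$ if it is supported on the $a$- and $b$-coordinates of the registers in columns $k-1$ and $k-2$, and it gives $\pi(p)=\chi(p)=0$. This property does not depend on the controller.

Let $K_v$ consist of the columns of $K$ that multiply $v$. Let $K_{\hat wv}$ and $J_{\hat w}$ be the $\hat w$-rows of $K_v$ and $J$.

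\begin{lemma}\label{lem:info}
Let $p=(h,k)\in\N_0^2$ satisfy $k\ge1$ and $p+(1,4)\in\cN$. Then $J_{\hat w}(p)$ is invertible, and the matrix
\[
H(p)=K_v(p)-J(p)J_{\hat w}(p)^{-1}K_{\hat wv}(p)\qquad(H=K_v\text{ if }q=0)
\]
has norm at most $2U$. If $\lambda$ is quiet at $p$, then
\begin{align}
\bigl|u(p)-H(p)\bigl(\sigma(p-e_2)+\eps\beta(p-e_2)\bigr)\bigr|&\le4U^2\eps^2|\lambda|,\label{second}\\
\bigl|u(p)-H(p)\sigma(p-e_2)\bigr|&\le\theta|\lambda|.\label{first}
\end{align}
\end{lemma}

\begin{proof}
Let $\lambda$ be supported in columns $k-1$ and $k-2$. The states \eqref{sources} vanish at $p$, since they depend only on the register of column $k$. By causality, all signals vanish in columns up to $k-3$, so $\mu_3,\nu_3,\mu_4$, the $Y_{ij}$ and $z$ vanish at $p$ as well. Suppose in addition that
\begin{equation}\label{vanish}
\pi(p)=0,\qquad\chi(p)=0,\qquad\nu_1(p)=\nu_2(p)=0 .
\end{equation}
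Then only $\omega=(v(p),\mu_1(p),\mu_2(p))$ is left in $x(p)$, and
\begin{equation}\label{uomega}
u(p)=K_\omega\,\omega+J\xi(p),
\end{equation}
where $K_\omega$ consists of the corresponding columns of $K(p)$. If $k=1$, then $\mu_2(p)=0$; in that case omit $\mu_2$ here and $m(p-2e_2)$ below.

First let $\lambda$ range over the source conditions supported on the register coordinates that hold
\[
b(p-e_2),\qquad m(p-e_2),\qquad m(p-2e_2),\qquad w(p-e_2),
\]
and identify $\lambda$ with the stack of these four vectors. Condition \eqref{vanish} holds, because its states carry sources from rows $h-j$ with $1\le j\le2n+2<L$. By \eqref{messages}, \eqref{record} and \eqref{ybound},
\[
\bigl|(\omega,\hat w(p))-\lambda\bigr|\le(\eps+3\eps^2)U|\lambda|\le\tfrac12|\lambda| .
\]
So $\lambda\mapsto(\omega,\hat w(p))$ is a bijection whose inverse has norm at most $2$.

It follows that the square linear map $(\omega,\xi)\mapsto(\omega,\hat w)$ defined by \eqref{uomega} is onto. Hence $J_{\hat w}$ is invertible. Eliminating $\xi(p)$ from \eqref{uomega} gives
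\begin{equation}\label{Khat}
u(p)=\widehat K\,(\omega,\hat w(p))
\end{equation}
for a matrix $\widehat K$ whose $v$-columns are $H(p)$. For the source conditions just used, $|u(p)|\le U|\lambda|\le2U|(\omega,\hat w(p))|$. Therefore $\|\widehat K\|\le2U$.

Now let $\lambda$ be quiet at $p$. Then $m$ and $w$ vanish everywhere, so \eqref{vanish} and \eqref{Khat} hold. By \eqref{ybound}, the stack $(\mu_1(p),\mu_2(p),\hat w(p))$ has norm at most $\sqrt3\,U\eps^2|\lambda|$. This proves \eqref{second}. Inequality \eqref{first} follows because $2U^2\eps+4U^2\eps^2\le\theta$.
\end{proof}

\subsection{From Controllers to Tilings}

\begin{proof}[Proof of Theorem~\ref{th:main}, part ii)]
Let $\ba(c)$ and $\bb_j(c)$ be the unit source conditions that set $a(c)=1$ and $b_j(c)=1$, respectively. They excite the sources only at cells congruent to $c$ modulo $Le_1$. For $c\in Q$, let $t_i(c)$ be the value of $\alpha_i(c)$ under $\bb_i(c)$. By \eqref{ybound}, $|t_i(c)|\le U$.

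Fix $c=(h,k)\in Q$ and write $p_i=p_i(c)$. Since $p_i+(1,4)\le c+\Delta$, Lemma~\ref{lem:info} applies at $p_0,\dots,p_{n+1}$. At these points,
\begin{equation}\label{view}
\begin{aligned}
\sigma(p_i-e_2)&=\sigma(c+2ie_1),\\
\pi_j(p_i)&=\sigma_j\bigl(c+2(i-j)e_1\bigr),\\
\chi(p_i)&=b\bigl(c+2(i-n-1)e_1\bigr).
\end{aligned}
\end{equation}
All claims of quietness below are read from \eqref{view} and $L=4n+4$.

\medskip\noindent
{\bf Step 1: the numbers $t_i(c)$ sum to about one.}
Let $1\le i\le n$ and $j\ne i$. Both $\bb_j(c)$ and $\ba(c)-\bb_i(c)$ give $\sigma_i(c)=0$. They are therefore quiet at $p_i$, and they give $\sigma(p_i-e_2)=0$. Apply \eqref{first} to $g_i(p_i)$, and \eqref{Ebound} to $E_2$. This yields
\begin{align}
|\alpha_i(c)-\delta_{ij}t_i(c)|&\le2\theta &&\text{under }\bb_j(c),\label{diag}\\
|\alpha_i(c)-t_i(c)|&\le4\theta &&\text{under }\ba(c),\label{acoef}
\end{align}
where \eqref{diag} also holds for $j=i$ by definition.

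The condition $\ba(c)$ is quiet at $p_{n+1}$ and gives $\sigma(p_{n+1}-e_2)=0$, so $|r(p_{n+1})|\le\theta$. The bound on $E_3$, together with \eqref{acoef}, gives
\begin{equation}\label{sum}
\Bigl|\sum_{i=1}^nt_i(c)-1\Bigr|\le(4n+2)\theta\le6n\theta .
\end{equation}

\medskip\noindent
{\bf Step 2: the gains applied to $v$.}
Let $H^f_{ij}$ be the entry of $H(p_0)$ in the row of $f_i$ and column $j$. Let $H^g_{ij}$ be the entry of $H(p_i)$ in the row of $g_i$ and column $j$.

The condition $\bb_j(c)$ is quiet at $p_0$, and makes $\sigma(p_0-e_2)$ the $j$-th unit vector. Hence $|f_i(p_0)-H^f_{ij}|\le\theta$. With the bound on $E_1$ and \eqref{diag}, we get
\begin{equation}\label{Hf}
|H^f_{ij}-\delta_{ij}t_i(c)|\le4\theta .
\end{equation}

The condition $\bb_j(c+2ie_1)$ is quiet at $p_i$, and makes $\sigma(p_i-e_2)$ the $j$-th unit vector. Hence $|g_i(p_i)-H^g_{ij}|\le\theta$. At $p_0$, formula \eqref{view} involves only the cells $c-2le_1$ with $0\le l\le n+1$, and $0<2(i+l)<L$. So this condition is also quiet at $p_0$ and gives $\sigma(p_0-e_2)=0$. Thus $|f_i(p_0)|\le\theta$. The bounds on $E_1$ and $E_2$ now give
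\begin{equation}\label{Hg}
|H^g_{ij}|\le4\theta .
\end{equation}

\medskip\noindent
{\bf Step 3: neighbouring cells are compatible.}
Let $d\in\{1,2\}$ and $c'=c-e_d\in Q$. Throughout this step the source condition is $\bb_j(c')$.

We first compute the interference $\beta(c)$. By \eqref{diag} at $c'$, each $\alpha_l(c')$ is within $2\theta$ of $\delta_{lj}t_j(c')$. At the other predecessor of $c$, every entry of $\alpha$ is at most $2\theta$ in absolute value:
\begin{itemize}
\item If $d=1$, then $\alpha(c-e_2)=0$ by causality, since the source lies in column $k$.
\item If $d=2$ and $h=0$, then $\alpha(c-e_1)=0$ by convention.
\item If $d=2$ and $h\ge1$, then $c-e_1\in Q$. The source lies in column $k-1$, so it is quiet at $p_0(c-e_1)$ and gives $\sigma(c-e_1)=0$. The claim follows from \eqref{first} and the bound on $E_1(c-e_1)$.
\end{itemize}
The bound on $E_4(c)$ therefore gives
\begin{equation}\label{beta}
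|\beta_i(c)-(F_d)_{ij}\,t_j(c')|\le(4n+1)\theta\le5n\theta .
\end{equation}

Next, all signals in \eqref{view} vanish. For $d=2$, this is because they involve only column $k$. For $d=1$, it is because they involve only rows of the same parity as $h$, and $L$ is even. So \eqref{second} applies at $p_0$ and $p_i$:
\[
\Bigl|f_i(p_0)-\eps\sum_lH^f_{il}\beta_l(c)\Bigr|\le4U^2\eps^2,\qquad
\Bigl|g_i(p_i)-\eps\sum_lH^g_{il}\beta_l(c+2ie_1)\Bigr|\le4U^2\eps^2 .
\]
Moreover $|f_i(p_0)-g_i(p_i)|\le2U\eps^2$ by \eqref{Ebound}. Combine these three inequalities and divide by $\eps$. Using \eqref{Hf}, \eqref{Hg} and $|\beta_l|\le U$, we obtain
\[
|t_i(c)\beta_i(c)|\le8nU\theta+8U^2\eps+2U\eps\le8nU\theta+4\theta .
\]
Together with \eqref{beta} and \eqref{const}, this gives
\begin{equation}\label{product}
(F_d)_{ij}\,|t_i(c)\,t_j(c')|\le17nU\theta=\frac{51}{500n^2}<\frac1{9n^2}.
\end{equation}

\medskip\noindent
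{\bf Step 4: reading the tiling.}
Put $\tau_i(c)=H^f_{ii}$, which is a fixed rational function of $\cK(c+e_2)$. By \eqref{sum} and \eqref{Hf}, some $i$ has $\tau_i(c)\ge1/n-10\theta>3/(4n)$.

If $\tau_i(c)>1/(2n)$, then $t_i(c)>1/(3n)$ by \eqref{Hf}. By \eqref{product}, two such tiles at adjacent cells cannot form a forbidden pair. Finally, if $i\notin\Lambda(c)$, then $\alpha_i(c)$ is penalized and $|t_i(c)|\le U\eps^2<1/(3n)$. So the lists are respected too.
\end{proof}

\begin{remark}
For static feedback, $\tau_i(c)$ is a single entry of $K(c+e_2)$. Every stabilizing gain therefore displays a tiling in $n$ of its entries.
\end{remark}

\subsection{An Illustrative Example}

\begin{example}
Let $F_2=0$, and let $(F_1)_{ij}=0$ exactly when $i=j+1$. Tile numbers must increase by one from each row to the next, so a rectangle has a tiling if and only if it has at most $n$ rows. The set $Q$ has $N_1-2n-2$ rows. Hence, on regions containing $\Delta$, Problem~\ref{prob} is solvable whenever $N_1\le3n+2$, however large $N_2$ is. With one more row, no controller of order $q$ attains even level $M$.
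\end{example}

\section{Consequences for Controller Design}\label{sec:cons}

Throughout this section $q\ge0$ and $M\ge1$ are arbitrary fixed integers, and algorithms receive rational data.

\subsection{Undecidability and Complexity}

\begin{theorem}\label{th:hard}
The following statements hold for controllers of order $q$.
\begin{enumerate}
\item[a)] No algorithm, given constant $A,B,R,\Gamma$, distinguishes the case where level $1$ can be attained on every region from the case where level $M$ cannot be attained on some region.
\item[b)] Given constant $A,B,R,\Gamma$ and a region, distinguishing the case where level $1$ can be attained from the case where level $M$ cannot is NEXP-hard if $N_1,N_2$ are written in binary. It is NP-hard if they are written in unary.
\item[c)] The distinction in b) is NP-hard for one fixed choice of constant $A,B,R$, when the input is the table of the weights $\Gamma(p)$.
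\end{enumerate}
\end{theorem}

\begin{proof}
Part a), the binary case of b), and part c) follow from Theorem~\ref{th:main} together with (T1), (T2) and (T3), respectively.

For the unary case of b), we remove the lists from an instance of (T3) on a square $Q$. Take as new tiles the pairs $(i,c)$ with $c\in Q$ and $i\in\Lambda(c)$. Allow $(i,c)$ to follow $(j,c')$ in direction $e_d$ exactly when $c=c'+e_d$ and $(F_d)_{ij}=0$. In any tiling of $Q$, the labels $c$ form a translate of $Q$ contained in $Q$, so each cell carries its own label. The two instances are therefore equivalent, and the new one has polynomial size.
\end{proof}

\begin{remark}
On a single region, solvability is decidable by quantifier elimination over the reals. Part a) thus implies that the size of the smallest region on which Problem~\ref{prob} fails has no computable bound.

Part a) also excludes convergent hierarchies. Suppose an effectively enumerable family of decidable conditions, such as LMIs of growing size, guaranteed level $M$ on every region and covered every instance where level $1$ is attainable on every region. Searching in parallel for a condition that holds and for a region where level $M$ fails would contradict a).
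\end{remark}

\subsection{Aperiodic and Noncomputable Controllers}

Call a controller \emph{periodic} if there are $e\in\Z^2\setminus\{0\}$ and $p^*\in\N_0^2$ such that $\cK(p+e)=\cK(p)$ whenever $p\ge p^*$ and $p+e\ge p^*$. This includes constant controllers and those that depend only on $h$, on $k$, or on $h+k$. Call it \emph{computable} if an algorithm, given $p$, produces $\cK(p)$ to any requested accuracy.

\begin{theorem}\label{th:aper}
In each of the following cases there is a time-invariant plant, with constant $R$, for which a controller of order $q$ with entries in $\{0,1\}$ attains level $1$ on every region.
\begin{enumerate}
\item[a)] The weight $\Gamma$ is constant, and no periodic controller of order $q$ attains level $M$ on every region.
\item[b)] The weight $\Gamma(p)$ is computable and takes at most four values, and no computable controller of order $q$ attains level $M$ on every region.
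\end{enumerate}
\end{theorem}

\begin{proof}
a) Apply Theorem~\ref{th:main} to the tile set in (T4). Part i) gives the stabilizing controller. Suppose a periodic controller attains level $M$ on every region. At each cell choose the least $i$ with $\tau_i(c)>1/(2n)$. This tiles $\N_0^2$, with period $e$ on a translated quadrant. Translate this tiling by $(-j,-j)$ and let $j\to\infty$. A subsequence converges to a tiling of $\Z^2$ with period $e$, contrary to (T4).

b) Fold the tile set in (T5) onto the quadrant. A folded tile at $(h,k)$ is a quadruple of original tiles, meant for the cells
\[
(h,k),\qquad(-1-h,k),\qquad(h,-1-k),\qquad(-1-h,-1-k).
\]
Impose the original rules on each component, reversed along the reflected directions. The rules across the two axes become lists, which depend only on whether $h=0$ and whether $k=0$. Tilings of $\N_0^2$ then correspond, computably in both directions, to tilings of $\Z^2$ by the original set.

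Part i) of Theorem~\ref{th:main} again gives the stabilizing controller. If a computable controller attained level $M$ on every region, the numbers $\tau_i(c)$ would be computable. Since one of them exceeds $3/(4n)$, we could compute at each cell an index with $\tau_i(c)>1/(2n)$. This would be a computable tiling, contrary to (T5).
\end{proof}

\subsection{Controllers Whose Order Grows with the Region}

The restriction on the order cannot be dropped. The next statement applies the standard parametrization by closed-loop responses \cite{SLS} to the partial order of the grid, as in poset-causal control \cite{SP}. We include it to mark the limit of Theorem~\ref{th:hard}.

Let $\lambda\in\R^{q^*}$ now collect the entire boundary condition on $\cN$, and write \eqref{init} as $\lambda^T\mathcal R\lambda\le1$. Note that $q^*$ grows linearly with $N_1$ and $N_2$.

\begin{proposition}\label{prop}
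For a possibly time-varying system \eqref{plant}, a controller of some order attains level $1$ on $\cN$ if and only if there are matrices $X(p),V(p)$ such that
\[
X^+(p)=A(p)X(p)+B(p)V(p),\qquad
\begin{pmatrix}\mathcal R&X^T(p)\\X(p)&\Gamma^{-1}(p)\end{pmatrix}>0,\qquad p\in\cN .
\]
Here $X_1(0,k)$ and $X_2(h,0)$ select $x_1(0,k)$ and $x_2(h,0)$ from $\lambda$, and $V(h,k)$ vanishes on the blocks $x_1(0,k')$ with $k'>k$ and $x_2(h',0)$ with $h'>h$. In that case order $2q^*$ suffices.
\end{proposition}

\begin{proof}
Any closed loop has the form $x(p)=X(p)\lambda$, $u(p)=V(p)\lambda$, and causality gives the zero pattern. Level $1$ means $X^T\Gamma X<\mathcal R$, which is the stated LMI by a Schur complement.

Conversely, give each of $\xi_1$ and $\xi_2$ one slot for every entry of $\lambda$. Boundary points write their boundary data into the slots, and every point passes on all the entries it knows. The point $p$ can then apply $u(p)=V(p)\lambda$.
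\end{proof}

\subsection{Comparison with the Previous Literature}

The design conditions in \cite{source}, and in the FRS papers discussed there, are sufficient. To our knowledge, no complexity lower bound was known for finite-region stabilization. By Theorem~\ref{th:hard}, unless $\mathrm P=\mathrm{NP}$, every sufficient condition that can be tested in time polynomial in the data and the region size has unbounded conservativeness, already for constant data.

In 1D, Blondel and Tsitsiklis \cite{BT} proved NP-hardness of stabilization under bounds or structural constraints on the gain. Unconstrained static output feedback was recently shown to be NP-hard \cite{Lofberg,Ahmadi,Barkai} and complete for the existential theory of the reals \cite{Liu}. Those problems are decidable, and they restrict the gain or the measurement. Here the gain is free and the full local state is measured, as in the 1D problem that LMIs solve exactly.

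The use of tilings to prove hardness of distributed decision problems is not new. Bernstein, Givan, Immerman and Zilberstein \cite{Bern} used them for decentralized Markov decision processes, and Li \cite{Li} used them for network coding with some alphabets fixed. Forcing polynomial relations among linear coefficients through decoding requirements is also an idea from network coding \cite{DFZ}. In those settings an instance can assign different observations and channels to different agents. The additional step here is the masked record \eqref{record} with Lemma~\ref{lem:info}. It makes such an encoding work when all points are identical, errors are only required to be small, and gains may be arbitrarily large.

\section{Conclusions}\label{sec:end}

For linear controllers of any fixed order, finite-region stabilization of time-invariant Roesser systems contains the tiling problem. It is therefore hard on one region and undecidable over all regions, even when the trajectory domain is enlarged by any fixed factor. Exact LMI conditions return when the order is allowed to grow linearly with the sides of the region.

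These are worst-case results. The plants are highly structured and depend on the prescribed order and factor. The theorems do not address generic plants, single-input plants, nonlinear controllers, or asymptotic stabilization without a prescribed bound.

\end{document}
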